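# RIGIDITY OF THE SUM RULE IN FINITE-DIMENSIONAL NONSMOOTH CALCULUS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ward and Borwein proved a sum and chain rule for lower semicontinuous functions in which the Clarke tangent cone supplies both the constraint qualification and the estimate. This paper proves a converse. Consider any local tangent cone, convex or not, that respects epigraphs and lies between the Clarke and contingent cones. If it obeys that one rule, it yields Clarke's derivative for every locally Lipschitzian function. If it is also compatible with distance functions, it is the Clarke cone. Under the dual hypotheses, including distance compatibility, a normal cone must contain the limiting normal cone. No robustness is assumed, nor any rule for images or marginal functions. The calculus of sets is not rigid in this way. We construct a convex tangent cone, larger than Clarke's and extending the Michel–Penot derivative, that obeys the intersection rule under its own constraint qualification.

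**Key words.** Clarke tangent cone, limiting normal cone, sum rule, constraint qualification, Michel–Penot derivative, Ursescu cone

**AMS subject classifications.** Primary 49J52; secondary 49J53, 90C30.

## 1. Introduction

Throughout, $C$ and $D$ are closed subsets of Euclidean spaces. Scalar functions are lower semicontinuous (l.s.c.), take values in $\mathbf R\cup\{+\infty\}$, and are finite at the point where they are differentiated. We write $d_C$ and $i_C$ for the distance and indicator functions of $C$, $S^0$ for the polar of a cone $S$, and $B_\delta(x)$ for a closed ball. Cones contain the origin, and $t_j\downarrow0$ means that $t_j>0$ and $t_j\to0$.

For $x\in C$, the *Clarke tangent cone* $T_C(x)$ consists of the vectors $v$ such that

$$d_C(x_j+t_jv)=o(t_j)\tag{1.1}$$

whenever $x_j\to x$ in $C$ and $t_j\downarrow0$. The *Ursescu cone* $k_C(x)$ is obtained by requiring (1.1) for $x_j=x$ and every $t_j\downarrow0$. The *contingent cone* $K_C(x)$ is obtained by requiring it for $x_j=x$ and some $t_j\downarrow0$.

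DEFINITION 1.1. A *tangent cone* is a rule $A$ assigning a cone $A_C(x)$ to every closed set $C$, in every dimension, and every $x\in C$, such that

(i) $T_C(x)\subset A_C(x)\subset K_C(x)$;

(ii) $A_C(x)$ depends only on the part of $C$ near $x$;

(iii) $A_{C\times\mathbf R_+}(x,0)=A_C(x)\times\mathbf R_+$, and $A_{\operatorname{epi}f}(x,f(x))$ is stable under addition of $\{0\}\times\mathbf R_+$.

The associated derivative is

$$f^A(x;v):=\inf\{r\mid (v,r)\in A_{\operatorname{epi}f}(x,f(x))\}.\tag{1.2}$$

We call $A$ *distance compatible* if $d_C^A(x;v)\le0$ whenever $v\in A_C(x)$.

Condition (iii) lets us pass between sets and functions. The cones $T$, $k$ and $K$ are distance compatible tangent cones, and $f^T$ is the upper subderivative $f^\uparrow$. We do not require $A_C(x)$ to be closed or convex.

DEFINITION 1.2. $A$ obeys the *sum rule* if, for all $f_1,f_2$ and all $C^1$ maps $F:\mathbf R^n\to\mathbf R^m$, the condition

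$$\nabla F(x)\operatorname{dom}f_1^A(x;\cdot)-\operatorname{dom}f_2^A(F(x);\cdot)=\mathbf R^m\tag{1.3}$$

implies, for all $v$ and with the convention $\infty-\infty=+\infty$, that

$$(f_1+f_2\circ F)^A(x;v)\le f_1^A(x;v)+f_2^A(F(x);\nabla F(x)v).\tag{1.4}$$

The case of indicator functions is the *intersection rule*: if $\nabla F(x)A_C(x)-A_D(F(x))=\mathbf R^m$, then

$$A_C(x)\cap\nabla F(x)^{-1}A_D(F(x))\subset A_{C\cap F^{-1}(D)}(x).\tag{1.5}$$

Ward and Borwein [20, Thm. 3.2] proved that $T$ obeys the sum rule. But $T$ can be inaccurate: for $h(t)=t^2\sin(1/t)$ it gives $h^T(0;v)=|v|$, although $h'(0)=0$. In [20, §6] they obtained formulae for the more accurate cones $k$ and $K$, and pointed out that their hypotheses still had to be stated with $T$. Ward [19] found more accurate convex cones with a strong calculus, and again $T$ was needed in the hypotheses. Can a better cone serve in hypothesis and conclusion at once?

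We show that the answer is different for functions and for sets.

* A tangent cone that obeys the sum rule cannot improve on Clarke's derivative for a single locally Lipschitzian function, at a single point, in a single direction. If it is distance compatible, it equals $T$ (Theorem 3.2).
* A distance compatible normal cone, in the sense of Definition 2.1, that obeys the dual sum rule contains Mordukhovich's limiting normal cone (Theorem 3.4).
* There is a convex, distance compatible tangent cone $M\ne T$ that obeys the intersection rule. It gives the ordinary derivative of every l.s.c. function at each point of Fréchet differentiability. It can also replace $T$ in the hypothesis of the sum formulae for $k$ and $K$ (§4).

The first two results come from one construction. Suppose $A$ improves on $T$ for a Lipschitzian function $h$. Then there are tiny segments on which $h$ climbs faster than $A$ predicts. By adding a suitable discontinuous function, we obtain a level set that is a pyramid with thin square cavities along its axis. One wall of each cavity is cut by the climbing of $h$, so $A$ overlooks that wall. The set is invariant under quarter turns, so $A$ overlooks all four walls. Restricting to the axis then gives a contradiction.

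Preliminary facts are collected in §2, and the rigidity theorems are proved in §3. In §4 we construct $M$ and apply it to optimization. In §5 we show that the main hypotheses of §3 cannot be dropped.

The closest earlier results are Ioffe's minimality theorem for the approximate subdifferential [8] and his uniqueness theorem [10]. Distance compatibility is one half of the geometric compatibility used in [10]. Those theorems assume *robustness*, that is, stability of subgradients under limits from nearby points. Similarly, the minimality results of Voisei [18] concern the closure of the graph of a subdifferential. They therefore do not restrict the smaller, nonrobust constructions of Michel and Penot [12] and Treiman [16], [17], which do have sum rules for Lipschitzian functions. Our hypotheses impose no continuity in the base point. A related obstruction is Bressan's example [5], in which transversality of a Clarke cone and a Boltyanskii cone fails to produce a nontrivial intersection.

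## 2. Preliminaries

DEFINITION 2.1. A *normal cone* is a rule $N$ assigning a cone $N_C(x)$ to every closed $C$ and $x\in C$. It is required to depend only on the part of $C$ near $x$ and to satisfy

$$K_C(x)^0\subset N_C(x)\subset T_C(x)^0,\qquad N_{C\times\mathbf R_+}(x,0)=N_C(x)\times\mathbf R_-.$$

For $\mu\ge0$ put

$$\partial_\mu f(x):=\{\xi\mid(\xi,-\mu)\in N_{\operatorname{epi}f}(x,f(x))\}.$$

We call $N$ *distance compatible* if $\partial_1d_C(x)\subset N_C(x)$ whenever $x\in C$. It obeys the *sum rule* if, for $f_1,f_2,F$ as in Definition 1.2, the condition

$$y\in\partial_0f_2(F(x)),\quad-\nabla F(x)^Ty\in\partial_0f_1(x)\quad\Longrightarrow\quad y=0\tag{2.1}$$

implies

$$\partial_\mu(f_1+f_2\circ F)(x)\subset\partial_\mu f_1(x)+\nabla F(x)^T\partial_\mu f_2(F(x)),\qquad\mu=0,1.\tag{2.2}$$

Thus $\partial_1$ is the subdifferential and $\partial_0$ the singular subdifferential. Since $\partial_\mu=\mu\partial_1$ for $\mu>0$, (2.2) extends to all $\mu\ge0$. Also $\partial_\mu i_C=N_C$.

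The *limiting normal cone* $N^L_C(x)$ consists of all limits of vectors $\xi_j$ for which there are $x_j\to x$ in $C$ and $r_j>0$ such that $x_j$ is a nearest point of $C$ to $x_j+r_j\xi_j$. It is distance compatible and obeys the sum rule [15, 8.9, 8.53, 10.5, 10.6].

If a convex-valued tangent cone obeys the sum rule, so does its polar. Indeed, (1.3) and (2.1) are then equivalent by separation, and (2.2) follows from (1.4) by the polar calculus of convex cones [13, §16]. This applies in particular to the Clarke normal cone $T^0$.

We use the following standard facts.

PROPOSITION 2.2. (a) [6, §§2.1, 2.4] *If $h$ is Lipschitzian near $x$, then*

$$h^T(x;v)=\limsup_{x'\to x,\ t\downarrow0}\frac{h(x'+tv)-h(x')}{t},$$

*and this is the support function of the Clarke subdifferential. For $x\in C$, we have $T_C(x)=\{v\mid d_C^T(x;v)\le0\}$.*

(b) [14] *If $x$ is a boundary point of $C$ and $T_C(x)$ has an interior point, then in suitable linear coordinates $C$ coincides near $x$ with the epigraph of a Lipschitzian function.*

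(c) [15, 8.53, 9.18] *If $y\notin C$ has a unique nearest point $c\in C$, then $d_C$ is strictly differentiable at $y$ with gradient $(y-c)/|y-c|$.*

(d) [15, 6.14, 6.29] *Let $C$ be defined near $x$ by finitely many $C^1$ inequalities, all active at $x$. If some vector satisfies all the linearized inequalities strictly, then $T_C(x)$ is the solution set of the linearized inequalities.*

It is also immediate from (1.1) that if $C_1,\dots,C_m$ all contain $x$, then

$$\bigcap_iT_{C_i}(x)\subset T_{C_1\cup\dots\cup C_m}(x).\tag{2.3}$$

The bounds by $T$ and $K$ in Definitions 1.1 and 2.1 have two consequences. If $h$ is Lipschitzian near $x$, then $h^A(x;\cdot)$ is finite and $\partial_0h(x)=\{0\}$. Hence (1.3) and (2.1) hold whenever $f_2$ is Lipschitzian. If $h$ is strictly differentiable at $x$, then $h^A(x;v)=\nabla h(x)v$ and $\partial_1h(x)=\{\nabla h(x)\}$.

LEMMA 2.3. *Let $A$, respectively $N$, obey the sum rule.*

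(a) *Let $F:\mathbf R^n\to\mathbf R^m$ be linear, with $Fx\in D$. If $F\mathbf R^n-A_D(Fx)=\mathbf R^m$, then $F^{-1}A_D(Fx)\subset A_{F^{-1}D}(x)$. If $N_D(Fx)\cap\ker F^T=\{0\}$, then $N_{F^{-1}D}(x)\subset F^TN_D(Fx)$. In particular, $A$ and $N$ are invariant under linear changes of coordinates.*

(b) *Let $f(x)=0$ and $Y:=\{f\le0\}$. If $f^A(x;w)<0$, then $w\in A_Y(x)$. If $0\notin\partial_1f(x)$, then $N_Y(x)\subset\bigcup_{\mu\ge0}\partial_\mu f(x)$.*

*Proof.* For (a), take $f_1=0$ and $f_2=i_D$.

For (b), apply (a) with $D=\operatorname{epi}f$ and $Fp=(p,0)$. In the first case $A_D(x,0)$ contains $(0,1)$ and some $(w,r)$ with $r<0$. This gives the qualification, and also $(w,0)\in A_D(x,0)$. In the second case, $(0,1)\in T_D(x,0)$ shows that every element of $N_D(x,0)$ has nonpositive last coordinate. The qualification therefore reduces to $0\notin\partial_1f(x)$. □

From now on, put

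$$I_j:=(4^{-j},3\cdot4^{-j})\quad(j\ge1),\qquad U:=\bigcup_jI_j,\qquad Z:=[0,1]\setminus U.$$

The set $Z$ consists of $0$ and the intervals $[3\cdot4^{-j},4\cdot4^{-j}]$. It misses every interval $[6\cdot4^{-j},8\cdot4^{-j}]$, so

$$\{z\in Z\mid2z\in Z\}=\{0\}.\tag{2.4}$$

LEMMA 2.4. (a) *If $y_j\in\mathbf R^n$ and $|y_j|\le8^{-j}$, there is a Lipschitzian $C^1$ map $\eta:\mathbf R\to\mathbf R^n$ with $\eta(0)=\eta'(0)=0$ and $\eta=y_j$ on $I_j$.*

(b) *Let $e_j:\mathbf R^n\to\mathbf R$ have Lipschitz constant $\varepsilon_j\to0$, and let $|e_j|\le\varepsilon_j4^{-j}$. There is a Lipschitzian function $e(u,z)$, equal to $e_j(u)$ for $z\in I_j$, that is strictly differentiable at $0$ with $e(0)=0$ and $\nabla e(0)=0$.*

*Proof.* Choose a $C^1$ function $\chi:\mathbf R\to[0,1]$ equal to $1$ on $[1,3]$ and supported in $(0.9,3.5)$. The functions $\chi(4^jz)$ have disjoint supports. Put

$$\eta(z):=\sum_j\chi(4^jz)y_j,\qquad e(u,z):=\sum_j\chi(4^jz)e_j(u).$$

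The first series converges uniformly together with its derivative. The function $e$ has Lipschitz constant at most $(1+\max|\chi'|)\sup_j\varepsilon_j$. On the strip $|z|<4^{-J}$, the supremum can be restricted to $j\ge J$. □

## 3. The main theorems and their consequences

We begin with the construction described in §1. Points of $\mathbf R^{l+3}$ are written $p=(u,a,b,z)$ with $u\in\mathbf R^l$. The case $l=0$, in which $u$ is absent, is allowed.

Call a Lipschitzian function $\varphi:\mathbf R^l\times\mathbf R\times\mathbf R\to\mathbf R$ a *crossing function* if $\varphi(0)=0$ and there are $\rho_j>0$ such that

$$\varphi(u,s,z)>0\iff s>0\qquad\text{whenever }z\in I_j,\ |u|\le\rho_j,\ |s|\le\rho_j.\tag{3.1}$$

The numbers $\rho_j$ may tend to zero arbitrarily fast.

LEMMA 3.1. *Let $\varphi$ be a crossing function. There are an l.s.c. function $g$ on $\mathbf R^{l+3}$ and a $C^1$ map $\Phi:\mathbf R^{l+3}\to\mathbf R^{l+2}$, with*

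$$g(0)=0,\qquad\Phi(0)=0,\qquad\nabla\Phi(0)(u,a,b,z)=(u,a,z),$$

*such that the following hold for $Y:=\{g+\varphi\circ\Phi\le0\}$.*

(a) *$Y$ is invariant under the quarter turn $(u,a,b,z)\mapsto(u,-b,a,z)$.*

(b) *$\{z\mid(0,0,0,z)\in Y\}=Z$.*

(c) *$(u,0,0,1)\in T_Y(0)$ whenever $|u|\le1$.*

(d) *$((u,a,0,1),0)\in T_{\operatorname{epi}g}(0,0)$ whenever $|u|\le1$ and $0\le a\le1$.*

*Proof.* We may assume $\rho_j\le1/2$. Choose a $C^1$ function $\tau:\mathbf R\to\mathbf R_+$ that is positive exactly on $U$ and satisfies $\tau\le\rho_j^2$ on $I_j$. A sum of bump functions with rapidly decreasing coefficients will do. Note that $\tau(0)=\tau'(0)=0$. Define

$$\omega:=\tau(z)-|u|^2,\qquad s:=a+\omega,\qquad\theta:=\omega-\min(s,0)^2,\qquad\Phi(p):=(u,s,z).$$

The functions $\omega$ and $\theta$ are $C^1$ and vanish at $0$ together with their gradients. So $\Phi$ has the stated derivative. Put

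$$Q:=\{p\mid z\le1,\ |a|\le z,\ |b|\le z,\ |u_i|\le z\text{ for all }i\},$$

$$O:=\{p\mid|a|<\omega,\ |b|<\omega\},\qquad\Lambda:=\{p\mid a<\omega,\ |b|<\theta\}.$$

Then $\Lambda\cap\{s>0\}=O$.

At a point of $\Lambda$ we have $\omega>\min(s,0)^2$. Hence $z\in I_j$ for some $j$, $|u|<\rho_j$, and

$$-\rho_j\le-\sqrt\omega<s<2\omega\le\rho_j.$$

By (3.1),

$$\{p\in\Lambda\mid\varphi(\Phi(p))>0\}=O.\tag{3.2}$$

The function $\varphi\circ\Phi$ is Lipschitzian on the compact pyramid $Q$ and vanishes at $0$. So there is $c>0$ with $\varphi\circ\Phi\le cz$ on $Q$. Define

$$g(p):=\begin{cases}0,&p\in Q\cap\Lambda,\\-cz,&p\in Q\setminus\Lambda,\\+\infty,&p\notin Q.\end{cases}$$

By (3.2), $Y=Q\setminus O$. This gives (a) and (b).

The set $Y$ is the union of the four sets obtained from $Q$ by adding one of the inequalities $\pm a\ge\omega$, $\pm b\ge\omega$. Similarly, $\operatorname{epi}g$ is the union of $Q\times\mathbf R_+$ and the three sets obtained from

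$$\{(p,r)\mid p\in Q,\ r\ge-cz\}$$

by adding one of the inequalities $a\ge\omega$, $b\ge\theta$, $-b\ge\theta$. In particular $g$ is l.s.c.

Proposition 2.2(d) applies at the origin to each of these eight sets. A strictly feasible direction is given by $u=0$, $z=1$, $r=1$ and suitable $a,b\in\{\pm1/2\}$. The vectors in (c) satisfy the linearized inequalities of the first four sets, and those in (d) satisfy those of the last four. Now apply (2.3). □

THEOREM 3.2. *Let $A$ be a tangent cone that obeys the sum rule.*

(a) *If $h$ is Lipschitzian near $x$, then $h^A(x;\cdot)=h^T(x;\cdot)$.*

(b) *If $T_C(x)$ has an interior point, then $A_C(x)=T_C(x)$.*

(c) *If $A$ is distance compatible, then $A=T$.*

*Proof.* (a) By locality we may take $h$ to be globally Lipschitzian. We have $h^A\le h^T$. Suppose that $h^A(x;v)<\lambda<h^T(x;v)$.

By Proposition 2.2(a), every neighborhood of $x$ contains a segment $[x',x'+tv]$, $t>0$, with $h(x'+tv)-h(x')>\lambda t$. Since $h$ is absolutely continuous on segments, there are $y_j$ with $|y_j|\le8^{-j}$ such that $s\mapsto h(x+y_j+sv)$ is differentiable at $0$ with derivative greater than $\lambda$. Take $\eta$ from Lemma 2.4(a). Then

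$$\varphi(s,z):=\bigl[-\lambda s-h(x+\eta(z))\bigr]+h(x+\eta(z)+sv)\tag{3.3}$$

is a crossing function with $l=0$.

Because $h$ is Lipschitzian and $\eta'(z)\to0$ as $z\to0$, the bracketed term is strictly differentiable at $0$ with gradient $(-\lambda,0)$. The sum rule gives

$$\varphi^A(0;(1,1))\le-\lambda+h^A(x;v)<0.$$

Take $g,\Phi,Y$ from Lemma 3.1, and let $w:=(1,0,1)$ in the coordinates $(a,b,z)$. By Lemma 3.1(d), $g^A(0;w)\le0$. Since $\varphi$ is Lipschitzian, the sum rule gives

$$(g+\varphi\circ\Phi)^A(0;w)\le g^A(0;w)+\varphi^A(0;(1,1))<0.$$

Hence $w\in A_Y(0)$ by Lemma 2.3(b). By Lemmas 3.1(a) and 2.3(a), $A_Y(0)$ is invariant under quarter turns. Together with Lemma 3.1(c), this shows that

$$(\pm1,0,1),\quad(0,\pm1,1),\quad(0,0,1)\ \in\ A_Y(0).$$

We restrict to the axis in two steps, so that no convexity is needed. First apply Lemma 2.3(a) to the map $(a,z)\mapsto(a,0,z)$. The vectors $(0,\pm1,1)$ supply the qualification. For $Y':=\{(a,z)\mid(a,0,z)\in Y\}$ we obtain

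$$(\pm1,1),\ (0,1)\in A_{Y'}(0).$$

Next apply Lemma 2.3(a) to $z\mapsto(0,z)$. The vectors $(\pm1,1)$ supply the qualification, and Lemma 3.1(b) gives $1\in A_Z(0)$.

It follows that $2A_Z(0)-A_Z(0)=\mathbf R$. The intersection rule with $C=D=Z$ and $F(z)=2z$, together with (2.4), yields

$$1\in A_{\{0\}}(0)\subset K_{\{0\}}(0)=\{0\}.$$

This contradiction proves (a).

(b) If $x\in\operatorname{int}C$, or if $C\subset\mathbf R$ is locally a half-line, then $T_C(x)=K_C(x)$. Otherwise, by Proposition 2.2(b), locality and Lemma 2.3(a), we may assume that $C=\operatorname{epi}h$ with $h$ Lipschitzian and $x=(x_0,h(x_0))$. Then

$$A_C(x)\subset\operatorname{epi}h^A(x_0;\cdot)=\operatorname{epi}h^T(x_0;\cdot)=T_C(x).$$

(c) If $v\in A_C(x)$, then $d_C^T(x;v)=d_C^A(x;v)\le0$ by (a). Hence $v\in T_C(x)$. □

Normal cones need not be convex, so individual subgradients have to be located. This is the purpose of the variable $u$.

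LEMMA 3.3. *Let $N$ be a normal cone that obeys the sum rule. Let $\varphi$ be a crossing function such that every element of $\partial_1\varphi(0)$ has last coordinate zero. Then $(0,\sigma,0)\in\partial_1\varphi(0)$ for some $\sigma\ge0$.*

*Proof.* Suppose not. Take $g,\Phi,Y$ from Lemma 3.1 and put $f:=g+\varphi\circ\Phi$. We claim that

$$(0,\alpha,\beta,0)\in\partial_\mu f(0)\quad\Longrightarrow\quad\alpha\le0,\text{ with }\alpha<0\text{ if }\mu>0.\tag{3.4}$$

By (2.2), there is $(\xi,\sigma,0)\in\partial_\mu\varphi(0)$ such that

$$(-\xi,\alpha-\sigma,\beta,0)\in\partial_\mu g(0).$$

Since $N\subset T^0$, Lemma 3.1(d) gives

$$-\langle\xi,u\rangle+(\alpha-\sigma)a\le0\qquad(|u|\le1,\ 0\le a\le1).$$

Thus $\xi=0$ and $\alpha\le\sigma$. If $\mu=0$, then $\sigma=0$ because $\varphi$ is Lipschitzian. If $\mu>0$, then $(0,\sigma/\mu,0)\in\partial_1\varphi(0)$, so $\sigma<0$ by our supposition. This proves (3.4).

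In particular $0\notin\partial_1f(0)$, so Lemma 2.3(b) applies to $Y$. Consider an element of $N_Y(0)$ with last coordinate zero. By Lemma 3.1(c) it has the form $(0,\alpha,\beta,0)$, and by (3.4) we have $\alpha\le0$. Its images under quarter turns also belong to $N_Y(0)$. Hence $\alpha=\beta=0$.

This is the qualification in Lemma 2.3(a) for the map $z\mapsto(0,0,0,z)$. Every element of $N_Z(0)$ is therefore the last coordinate of an element of $N_Y(0)$. By Lemma 3.1(c), $N_Z(0)\subset\mathbf R_-$.

Consequently (2.1) holds for $f_1=f_2=i_Z$ and $F(z)=2z$. By (2.2) and (2.4), $N_{\{0\}}(0)\subset\mathbf R_-$. But $N_{\{0\}}(0)\supset K_{\{0\}}(0)^0=\mathbf R$, a contradiction. □

THEOREM 3.4. *Let $N$ be a normal cone that obeys the sum rule, and let $h$ be Lipschitzian near $x\in\mathbf R^n$.*

(a) *The closed convex hull of $\partial_1h(x)$ is the Clarke subdifferential of $h$ at $x$.*

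(b) *If $h$ is strictly differentiable at points $x+y_j\to x$ and $\nabla h(x+y_j)\to\xi$, then $\xi\in\partial_1h(x)$.*

(c) *If $N$ is distance compatible, then $N^L\subset N$ for all closed sets.*

*Proof.* Again we may take $h$ to be globally Lipschitzian.

(a) One inclusion follows from $N\subset T^0$. For the other, let $\lambda<h^T(x;v)$ and form the crossing function (3.3). The sum rule gives

$$\partial_1\varphi(0)\subset\{(\langle\xi,v\rangle-\lambda,0)\mid\xi\in\partial_1h(x)\}.$$

By Lemma 3.3, $\langle\xi,v\rangle\ge\lambda$ for some $\xi\in\partial_1h(x)$. So the support function of $\partial_1h(x)$ is $h^T(x;\cdot)$.

(b) Pass to a subsequence with $|y_j|\le8^{-j}$, and put $\varepsilon_j:=|\nabla h(x+y_j)-\xi|+1/j$. By strict differentiability there is $\rho_j\in(0,4^{-j}]$ such that

$$u\mapsto h(x+y_j+u)-h(x+y_j)-\langle\xi,u\rangle$$

has Lipschitz constant $\varepsilon_j$ on $B_{\rho_j}(0)$. Let $e_j$ be this function composed with the nearest-point projection onto that ball. Take $\eta$ and $e$ from Lemma 2.4, and define

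$$\varphi(u,s,z):=\bigl[s-\langle\xi,u\rangle-e(u,z)-h(x+\eta(z))\bigr]+h(x+\eta(z)+u).$$

For $z\in I_j$ and $|u|\le\rho_j$ we have $\varphi(u,s,z)=s$. So $\varphi$ is a crossing function with $l=n$.

The bracketed term is strictly differentiable at $0$ with gradient $(-\xi,1,0)$. Hence

$$\partial_1\varphi(0)\subset\{(\xi'-\xi,1,0)\mid\xi'\in\partial_1h(x)\}.$$

Lemma 3.3 now gives $\xi\in\partial_1h(x)$.

(c) Let $x\in C$, and let $\xi\in N^L_C(x)$ be a unit vector. There are $x_j\to x$ in $C$, unit vectors $\xi_j\to\xi$, and $r_j>0$ such that $x_j$ is a nearest point to $x_j+r_j\xi_j$. After decreasing $r_j$, we may assume that this nearest point is unique and that $r_j\to0$. By Proposition 2.2(c), $d_C$ is strictly differentiable at $x_j+r_j\xi_j$ with gradient $\xi_j$. Part (b) gives $\xi\in\partial_1d_C(x)\subset N_C(x)$. □

COROLLARY 3.5. *Among distance compatible normal cones that obey the sum rule, the limiting normal cone is the smallest, and the Clarke normal cone is the only one with closed convex values.*

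*Proof.* Both belong to this class. Apply Theorem 3.4(c) and the identity $T_C(x)^0=\operatorname{cl}\operatorname{conv}N^L_C(x)$ [15, 6.28]. □

*Remark* 3.6. For $h(t)=t^2\sin(1/t)$, the subdifferentials of [12], [16], [17] at $0$ equal $\{0\}$, while Clarke's is $[-1,1]$. By Theorem 3.4(a), none of them agrees on Lipschitzian functions with the subdifferential of a normal cone that obeys the sum rule. Redefining them for non-Lipschitzian functions cannot help. This conclusion does not use distance compatibility.

## 4. A larger tangent cone for constrained optimization problems

We now show that the intersection rule leaves room for improvement. Let $P_C(x)$ be the set of $v$ for which (1.1) holds whenever $x_j\in C$, $t_j\downarrow0$ and $x_j-x=O(t_j)$. This is the cone underlying [12] and [16].

The cone $P$ overlooks small holes in $C$, so it cannot by itself guarantee that equations are solvable in $C$. We add Clarke's test, but only at points reached by first moving in a relatively interior tangent direction. Testing regularity in selected directions is an idea from the theory of directional metric regularity [1], [7]. Here the directions are selected by the cone being defined.

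DEFINITION 4.1. A *$w$-sequence* for $C$ at $x$ is a sequence $(x_j,s_j)$ such that

$$x_j\in C,\qquad s_j\downarrow0,\qquad x_j-x=O(s_j),\qquad d_C(x_j-s_jw)=o(s_j).$$

Let $T^w_C(x)$ be the set of $v$ for which (1.1) holds for every $w$-sequence and all positive $t_j=o(s_j)$. A convex cone $L$ is *admissible* if

$$L\subset P_C(x)\qquad\text{and}\qquad L\subset T^w_C(x)\ \text{ for all }w\in\operatorname{ri}L.$$

We define $M_C(x)$ to be the union of all admissible cones.

A $w$-sequence remains one if its points are moved within $C$ by $o(s_j)$. By taking two steps in succession and using the Lipschitz continuity of $d_C$, we see that $P_C(x)$ and $T_C^w(x)$ are closed convex cones. Both contain $T_C(x)$, and $P_C(x)\subset k_C(x)$. We use the rules for relative interiors in [13, §6] without further comment.

PROPOSITION 4.2. (a) *$M_C(x)$ is a closed admissible cone containing $T_C(x)$.*

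(b) *$M_{C\times D}(x,y)=M_C(x)\times M_D(y)$.*

(c) *If $f$ is Lipschitzian near $x$ or Fréchet differentiable at $x$, then $f^M(x;\cdot)$ is the Michel–Penot derivative*

$$f^\diamond(x;v):=\sup_w\ \limsup_{t\downarrow0}\frac{f(x+tw+tv)-f(x+tw)}t.$$

(d) *$M$ is a distance compatible tangent cone, and $M\ne T$.*

*Proof.* (a) Let $w'\in P_C(x)$, and let $(x_j,s_j)$ be a $(w+w')$-sequence. Apply the definition of $P_C(x)$ to points of $C$ within $o(s_j)$ of $x_j-s_j(w+w')$. This gives $d_C(x_j-s_jw)=o(s_j)$, so $(x_j,s_j)$ is a $w$-sequence. Therefore

$$T^w_C(x)\subset T_C^{w+w'}(x).$$

Since $\operatorname{ri}(L+L')=\operatorname{ri}L+\operatorname{ri}L'$, it follows that the sum of two admissible cones is admissible. Hence $M_C(x)$ is a convex subcone of $P_C(x)$.

Let $v\in M_C(x)$ and $w\in\operatorname{ri}M_C(x)$. Choose finitely many points of $M_C(x)$ whose convex hull is a neighborhood of $w$ in the span of $M_C(x)$. Some admissible $L$ contains these points and $v$. Then $w\in\operatorname{ri}L$, so $v\in T_C^w(x)$. Thus $M_C(x)$ is admissible.

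Its closure has the same relative interior and is therefore admissible too. So $M_C(x)$ is closed. Finally, $T_C(x)$ is admissible.

(b) A product of admissible cones is admissible, which gives one inclusion.

For the other, let $L$ be the first projection of $M_{C\times D}(x,y)$. Sequences with constant second coordinate show that $L\subset P_C(x)$. Likewise the second projection lies in $P_D(y)\subset k_D(y)$.

Every $w\in\operatorname{ri}L$ is the projection of some $(w,w')\in\operatorname{ri}M_{C\times D}(x,y)$. Given a $w$-sequence $(x_j,s_j)$, choose $y_j=y+s_jw'+o(s_j)$ in $D$. Then $((x_j,y_j),s_j)$ is a $(w,w')$-sequence. It follows that $L\subset T_C^w(x)$. So $L$ is admissible, and the same argument applies to the second projection.

(c) In either case $f^\diamond(x;\cdot)$ is finite. Moreover, if $x_j-x=O(t_j)$, then $f(x_j)-f(x)=O(t_j)$ and

$$f(x_j')-f(x_j)=o(t_j)\quad\text{whenever }x_j'-x_j=o(t_j).\tag{4.1}$$

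Passing to subsequences along which $(x_j-x)/t_j$ converges, we obtain

$$f(x_j+t_jv)\le f(x_j)+t_jf^\diamond(x;v)+o(t_j).\tag{4.2}$$

Thus $\operatorname{epi}f^\diamond(x;\cdot)\subset P_{\operatorname{epi}f}(x,f(x))$. Testing (1.1) at the points $(x+t_jw,f(x+t_jw))$ and using (4.1) gives the reverse inclusion.

It remains to show that this cone is admissible. Its relative interior consists of the $(w,r)$ with $r>f^\diamond(x;w)$. If $((x_j,r_j),s_j)$ is a $(w,r)$-sequence, then (4.1) and (4.2) give

$$r_j\ge f(x_j-s_jw)+s_jr-o(s_j)\ge f(x_j)+s_j\bigl(r-f^\diamond(x;w)\bigr)-o(s_j).$$

By (4.1), any displacement of $(x_j,r_j)$ by $o(s_j)$ lies in $\operatorname{epi}f$ for large $j$. Hence $T^{(w,r)}_{\operatorname{epi}f}(x,f(x))$ is the whole space.

(d) Locality is clear, and the other conditions of Definition 1.1 follow from (a) and (b). Let $v\in M_C(x)$, and let $c_t$ be a point of $C$ nearest to $x+tw$. Then $c_t-x=O(t)$, so

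$$d_C(x+tw+tv)-d_C(x+tw)\le d_C(c_t+tv)=o(t).$$

By (c), $d_C^M(x;v)\le0$. Applying (c) to $t^2\sin(1/t)$ shows that $M\ne T$. □

The next result is the inversion theorem of [20, Thms. 2.4, 6.10] with $M$ in place of $T$. The penalization in its first step is the standard one for regularity theorems (cf. [4]).

THEOREM 4.3. *Let $G:\mathbf R^n\to\mathbf R^q$ be continuous and strictly differentiable at $x\in E:=D\cap G^{-1}(0)$. Assume that*

$$\nabla G(x)M_D(x)=\mathbf R^q.\tag{4.3}$$

*Then, for each of $A=M,k,K$,*

$$A_D(x)\cap\ker\nabla G(x)\subset A_E(x).\tag{4.4}$$

*Proof.* By (4.3) and convexity, there is $\kappa>0$ such that every unit vector of $\mathbf R^q$ equals $\nabla G(x)v$ for some $v\in M_D(x)$ with $|v|<\kappa$.

*Step* 1. Let $w\in\operatorname{ri}M_D(x)$, and let $(x_j,s_j)$ be a $w$-sequence for $D$ with $G(x_j)=o(s_j)$. We claim that

$$d_E(x_j)\le\kappa|G(x_j)|\quad\text{for large }j.\tag{4.5}$$

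Let $z_j$ minimize $\kappa|G(z)|+|z-x_j|$ over $D$. Then

$$|z_j-x_j|\le\kappa|G(x_j)|,\qquad t_j:=|G(z_j)|\le|G(x_j)|.$$

So $(z_j,s_j)$ is a $w$-sequence and $t_j=o(s_j)$. It suffices to show that $t_j=0$ for large $j$.

Otherwise, pass to a subsequence with $t_j>0$ and $G(z_j)/t_j\to y$. Choose $v\in M_D(x)$ with $\nabla G(x)v=-y$ and $|v|<\kappa$. By admissibility there are points $z_j'=z_j+t_jv+o(t_j)$ in $D$. Strict differentiability gives $G(z_j')=o(t_j)$. For large $j$, then,

$$\kappa|G(z_j')|+|z_j'-x_j|\le|z_j-x_j|+t_j|v|+o(t_j)<|z_j-x_j|+\kappa t_j.$$

This contradicts the choice of $z_j$ and proves (4.5).

*Step* 2. Put $L:=M_D(x)\cap\ker\nabla G(x)$. By (4.3), the kernel meets $\operatorname{ri}M_D(x)$, so $\operatorname{ri}L\subset\operatorname{ri}M_D(x)$. Let $t_j\downarrow0$ and $x_j\in D$ satisfy $x_j-x=O(t_j)$ and $G(x_j)=o(t_j)$. We claim that

$$d_E(x_j+t_jw)=o(t_j)\quad\text{for all }w\in L.\tag{4.6}$$

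For $w\in\operatorname{ri}L$, use $w\in P_D(x)$ to choose $x_j'=x_j+t_jw+o(t_j)$ in $D$. Then $(x_j',t_j)$ is a $w$-sequence with $G(x_j')=o(t_j)$, and (4.5) gives (4.6). Since $d_E$ is Lipschitzian, (4.6) extends from $\operatorname{ri}L$ to $L$.

Taking $w=0$ and $x_j=x+t_jv+o(t_j)$ with $\nabla G(x)v=0$ proves (4.4) for $k$ and $K$. Taking $x_j\in E$ proves that $L\subset P_E(x)$.

*Step* 3. Let $w\in\operatorname{ri}L$ and $v\in L$. Let $(x_j,s_j)$ be a $w$-sequence for $E$, and let $0<t_j=o(s_j)$. It is also a $w$-sequence for $D$, so there are points $x_j'=x_j+t_jv+o(t_j)$ in $D$. Then $(x_j',s_j)$ is a $w$-sequence for $D$ with $G(x_j')=o(t_j)$. By (4.5), $d_E(x_j')=o(t_j)$.

Hence $v\in T_E^w(x)$, and $L$ is admissible for $E$. □

COROLLARY 4.4. (a) *$M$ obeys the intersection rule.*

(b) *If* (1.3) *holds with $A=M$, then for all $v$,*

$$(f_1+f_2\circ F)^k(x;v)\le f_1^k(x;v)+f_2^k(F(x);\nabla F(x)v).$$

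*The inequality remains true if $k$ is replaced by $K$ on the left and in one of the two terms on the right.*

*Proof.* (a) Apply Theorem 4.3 to $C\times D$ and $G(x',y'):=F(x')-y'$. Proposition 4.2(b) gives (4.3). The set $E$ is the graph of $F$ over $S:=C\cap F^{-1}(D)$.

Let $L$ be the left side of (1.5) for $A=M$. The preceding proof shows that $\{(v,\nabla F(x)v)\mid v\in L\}$ is admissible for $E$. The map $x'\mapsto(x',F(x'))$ preserves the condition $x_j-x=O(t_j)$, and it takes $w$-sequences for $S$ to $(w,\nabla F(x)w)$-sequences for $E$. Since $d_S(x')\le d_E(x',y')$ for all $x',y'$, the cone $L$ is admissible for $S$.

(b) We follow the reduction in [20]. Take

$$D:=\operatorname{epi}f_1\times\operatorname{epi}f_2,\qquad G(x_1,r_1,x_2,r_2):=F(x_1)-x_2.$$

Then (1.3) is (4.3). A pair of Ursescu tangents is an Ursescu tangent to the product. If one of the two is only contingent, the pair is contingent. Apply (4.4), and then the linear map $(x_1,r_1,x_2,r_2)\mapsto(x_1,r_1+r_2)$. This map sends $E$ into $\operatorname{epi}(f_1+f_2\circ F)$ and preserves both kinds of tangency. □

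COROLLARY 4.5. *Let $x$ locally minimize $f_0$ on*

$$\{x'\in C\mid H(x')=0,\ f_i(x')\le0,\ i=1,\dots,m\},$$

*where $H$ is $C^1$ and $f_i(x)=0$ for $i=0,\dots,m$. Then there are $\lambda$ and $(\xi_i,-\mu_i)\in M_{\operatorname{epi}f_i}(x,0)^0$, not all zero, such that*

$$0\in\sum_{i=0}^m\xi_i+\nabla H(x)^T\lambda+M_C(x)^0.$$

*Proof.* Let $D:=C\times\prod_i\operatorname{epi}f_i$, and let $L$ be its $M$-cone at $(x,(x,0)_i)$. Define

$$\Psi\bigl(v,(v_i,r_i)_i\bigr):=\bigl(\nabla H(x)v,\ (v_i-v,r_i)_i\bigr).$$

Suppose that $\Psi L$ is the whole space. Then Theorem 4.3 applies to the equations

$$H(x')=0,\qquad x_i=x'\ \ (i\ge0),\qquad r_i=r_0\ \ (i\ge1)$$

on $D$. Moreover, $L$ contains a solution of the linearized equations with all $r_i=-1$. Hence there are points $x'\in C$ arbitrarily near $x$ with $H(x')=0$ and $f_i(x')<0$ for all $i$. This contradicts minimality.

So the convex cone $\Psi L$ has a nonzero polar vector $(-\lambda,(\xi_i,-\mu_i)_i)$. By Proposition 4.2(b), this vector has the stated properties. □

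When $f_i$ is Lipschitzian, the condition on $\xi_i$ says that it lies in $\mu_i$ times the Michel–Penot subdifferential. Compare Ioffe's rule [9], which also allows nonsmooth equations. Corollary 4.5 admits arbitrary l.s.c. functions $f_i$ and an arbitrary closed set $C$.

*Remark* 4.6. Calculus rules are now commonly proved under metric subregularity or subtransversality [3], [11]. Hypothesis (4.3) does not imply these conditions. Let

$$\psi(t):=t+2t^2\sin(1/t),\qquad D:=\{(t,y,r)\mid r\ge\psi(t)-y^2\},\qquad G(t,y,r):=r,$$

with $\psi(0)=0$. Then $M_D(0)=\{r\ge t\}$, so (4.3) holds.

The function $\psi$ has local minimizers $t_j\downarrow0$ with $\psi(t_j)=y_j^2$, where $y_j\downarrow0$. For small $\delta>0$, the boundary point of $D$ over $(t_j,y_j-\delta)$ has $|G|\le2y_j\delta$ and $d_E\ge\delta$. So no estimate $d_E\le\kappa|G|$ holds on $D$ near $0$.

## 5. Limitations of the main theorems

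The cone $M$ shows that the sum rule in Theorem 3.2 cannot be replaced by the intersection rule. This remains so even if convexity, the product rule and distance compatibility are added.

It is also essential that (1.3) be stated with $A$ itself. The cone $k$ is distance compatible, and it satisfies (1.4) whenever (1.3) holds for $T$ [20, Thm. 6.14].

It remains to consider distance compatibility.

PROPOSITION 5.1. *There is a convex-valued tangent cone $A\ne T$ that obeys the sum rule. Its polar is a normal cone that obeys the sum rule and does not contain $N^L$.*

*Proof.* Call a closed set $C'$ with $x\in C'\subset C$ *saturated* if, for some $\delta>0$, every connected subset of $C\cap B_\delta(x)$ that meets $C'$ lies in $C'$. The set $C$ is saturated, and so is the intersection of two saturated sets. Define

$$A_C(x):=\bigcup\{T_{C'}(x)\mid C'\text{ saturated}\}.$$

We first show that

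$$C''\subset C',\text{ both saturated}\quad\Longrightarrow\quad T_{C'}(x)\subset T_{C''}(x).\tag{5.1}$$

Let $v\in T_{C'}(x)$ and $\varepsilon>0$. For all $y\in C'$ near $x$, the cone $K_{C'}(y)$ meets $B_\varepsilon(v)$. By the viability theorem [2, Chap. 4, §2], each $y\in C'$ sufficiently near $x$ is then the initial point of a curve in $C'$ with velocity in $B_\varepsilon(v)$. Since the speed is bounded, these curves exist on a common time interval and, if it is short, stay as near $x$ as we wish. Those starting in $C''$ remain in $C''$ by saturation. This proves (5.1).

The union defining $A_C(x)$ is therefore directed. So $A_C(x)$ is a convex cone between $T_C(x)$ and $K_C(x)$, and it is local.

For a function $f$, let $X_\delta$ be the connected component of $x$ in

$$\{y\in B_\delta(x)\mid f(y)\le f(x)+\delta\},$$

and put $f_{[\delta]}:=f+i_{X_\delta}$. Then $\operatorname{epi}f_{[\delta]}$ is saturated in $\operatorname{epi}f$.

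Its part with $|r-f(x)|\le\delta$ is connected, because each point of it is joined vertically to $X_\delta\times\{f(x)+\delta\}$. So any saturated subset of $\operatorname{epi}f$ contains this part when $\delta$ is small. By (5.1), $A_{\operatorname{epi}f}(x,f(x))$ is the union of the Clarke cones of the sets $\operatorname{epi}f_{[\delta]}$, and these cones increase as $\delta\downarrow0$. This gives Definition 1.1(iii), and

$$f^A(x;v)=\inf_{\delta>0}(f_{[\delta]})^T(x;v).\tag{5.2}$$

Now let $f=f_1+f_2\circ F$ satisfy (1.3) for $A$. Finitely many vectors generate $\mathbf R^m$ as a convex cone. Hence, for all small $\delta$, the functions $f_{1[\delta]}$ and $f_{2[\delta]}$ (the latter formed at $F(x)$) satisfy (1.3) for $T$.

By lower semicontinuity, every $(y,r)\in\operatorname{epi}f$ sufficiently near $(x,f(x))$ satisfies

$$f_1(y)\le f_1(x)+\delta,\qquad f_2(F(y))\le f_2(F(x))+\delta.$$

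Since continuous maps preserve connectedness, the epigraph of $f_{1[\delta]}+f_{2[\delta]}\circ F$ is saturated in $\operatorname{epi}f$. The sum rule for $T$ therefore gives

$$f^A(x;v)\le(f_{1[\delta]})^T(x;v)+(f_{2[\delta]})^T(F(x);\nabla F(x)v).$$

Letting $\delta\downarrow0$ and using (5.2) yields (1.4). As noted in §2, the polar of $A$ then obeys the sum rule as well.

Finally, let $C:=(\mathbf R\times\mathbf R_+)\cup\{(0,-1/j)\mid j\ge1\}$. The isolated points give $T_C(0)=\{0\}$ and $N_C^L(0)=\mathbf R^2$. The half-plane is saturated, so $A_C(0)\supset\mathbf R\times\mathbf R_+$ and $A_C(0)^0\subset\{0\}\times\mathbf R_-$. □

Thus distance compatibility cannot be dropped from Theorem 3.2(c) or Theorem 3.4(c). The same example shows that in Theorem 3.2(b) it is $T_C(x)$, and not merely $A_C(x)$, that must have an interior point.

## REFERENCES

[1] A. V. ARUTYUNOV, E. R. AVAKOV AND A. F. IZMAILOV, *Directional regularity and metric regularity*, SIAM J. Optim., 18 (2007), pp. 810–833.

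[2] J.-P. AUBIN AND A. CELLINA, *Differential Inclusions*, Springer, Berlin, 1984.

[3] M. BIVAS, M. KRASTANOV AND N. RIBARSKA, *On tangential transversality*, arXiv:1810.01809.

[4] J. M. BORWEIN, *Stability and regular points of inequality systems*, J. Optim. Theory Appl., 48 (1986), pp. 9–52.

[5] A. BRESSAN, *On the intersection of a Clarke cone with a Boltyanskii cone*, SIAM J. Control Optim., 45 (2007), pp. 2054–2064.

[6] F. H. CLARKE, *Optimization and Nonsmooth Analysis*, John Wiley, New York, 1983.

[7] H. GFRERER, *On directional metric regularity, subregularity and optimality conditions for nonsmooth mathematical programs*, Set-Valued Var. Anal., 21 (2013), pp. 151–176.

[8] A. D. IOFFE, *Approximate subdifferentials and applications I: the finite-dimensional theory*, Trans. Amer. Math. Soc., 281 (1984), pp. 389–416.

[9] ———, *A Lagrange multiplier rule with small convex-valued subdifferentials for nonsmooth problems of mathematical programming involving equality and nonfunctional constraints*, Math. Programming, 58 (1993), pp. 137–145.

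[10] ———, *Variational analysis and mathematical economics 1: subdifferential calculus and the second theorem of welfare economics*, Adv. Math. Econ., 12 (2009), pp. 71–95.

[11] A. D. IOFFE AND J. V. OUTRATA, *On metric and calmness qualification conditions in subdifferential calculus*, Set-Valued Anal., 16 (2008), pp. 199–227.

[12] P. MICHEL AND J.-P. PENOT, *Calcul sous-différentiel pour des fonctions lipschitziennes et non lipschitziennes*, C. R. Acad. Sci. Paris Sér. I Math., 298 (1984), pp. 269–272.

[13] R. T. ROCKAFELLAR, *Convex Analysis*, Princeton University Press, Princeton, NJ, 1970.

[14] ———, *Clarke's tangent cones and the boundaries of closed sets in $\mathbf R^n$*, Nonlinear Anal., 3 (1979), pp. 145–154.

[15] R. T. ROCKAFELLAR AND R. J-B WETS, *Variational Analysis*, Springer, Berlin, 1998.

[16] J. S. TREIMAN, *Shrinking generalized gradients*, Nonlinear Anal., 12 (1988), pp. 1429–1450.

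[17] ———, *The linear nonconvex generalized gradient and Lagrange multipliers*, SIAM J. Optim., 5 (1995), pp. 670–680.

[18] M. D. VOISEI, *The minimal robust core of abstract subdifferentials*, arXiv:1910.05211.

[19] D. E. WARD, *Convex subcones of the contingent cone in nonsmooth calculus and optimization*, Trans. Amer. Math. Soc., 302 (1987), pp. 661–682; corrigendum, 311 (1989), pp. 429–431.

[20] D. E. WARD AND J. M. BORWEIN, *Nonsmooth calculus in finite dimensions*, SIAM J. Control Optim., 25 (1987), pp. 1312–1340.
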